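\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\sm}{\mathsf m}
\newcommand{\hc}{\hat\chi}
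\newcommand{\bmu}{\boldsymbol\mu}

\begin{document}
\title{Equilibria of large sparse Lotka-Volterra systems with\\ symmetric interactions, up to the blow-up threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Lotka-Volterra system of $n$ species whose symmetric random interaction matrix $\Sigma$ has an arbitrary, possibly sparse, variance profile $V$. Hachem proved that its equilibrium is distributed as a mixture of truncated Gaussians when $\|\Sigma\|<1$ and the row sums of $V$ stay below $1/4$. We show that the equations defining this mixture are solvable exactly when the deterministic spectral edge $\lambda(V)$ is below $\sqrt2$. For Gaussian interactions, the same threshold separates convergent from unbounded dynamics. Our main result, also for Gaussian interactions, replaces both conditions of Hachem by the boundedness of the solution. Every trajectory then converges, any two limits are at distance $o(\sqrt n)$, and each limit has the predicted distribution and proportion of surviving species. For networks with finitely many types of species, this covers the whole range $\lambda(V)<\sqrt2$. For non-Gaussian interactions, we remove the condition on the row sums and show that the threshold $1$ cannot be raised.
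\end{abstract}

\section{Introduction}

The abundances of $n$ interacting species are commonly modelled by the Lotka-Volterra (LV) equation
\begin{equation}\label{lv}
\dot u(t)=u(t)\odot\bigl(r+(\Sigma-I)u(t)\bigr),\qquad u(0)\in(0,\infty)^n,
\end{equation}
where $r$ collects the growth rates and $\Sigma$ the interactions. Following May \cite{May72}, one takes $\Sigma$ random and $n$ large. One then asks whether the trajectories converge, and what the empirical measure $\mu^u=n^{-1}\sum_i\delta_{u_i}$ of a limit looks like.

Suppose first that $\Sigma$ is symmetric, with centered entries of variance $\alpha/n$. Physicists predict a single attracting equilibrium, with a truncated Gaussian distribution, for all $\alpha<1/2$ \cite{OD92,Bun17,Gal18}. Akjouj, Hachem, Ma\"ida and Najim \cite{AHMN23} proved this for $\alpha<1/4$ by Approximate Message Passing (AMP). Hachem \cite[Th.~5]{Hac24} extended their result to a sparse variance profile $V$, assuming that $\limsup\|\Sigma\|<1$ and that the row sums of $V$ stay below $1/4$. This is the theorem that we improve.

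Later work covers elliptic interactions \cite{GHN24} and more general or more precise AMP results \cite{BHX23,GHN25}. The descriptions of the equilibrium in \cite{AHMN23,Hac24,GHN24} all need the symmetric part of $I-\Sigma$ to be positive definite. The resulting gap with the prediction is noted in \cite[Rem.~3]{AHMN23}, and the convergence of the proportion of surviving species is left open in all three papers. Without positive definiteness, the closest rigorous results concern the Gaussian Orthogonal Ensemble. Montanari and Richard \cite{MR16} computed the maximum of its quadratic form over non-negative unit vectors, and Gueddari and Hachem \cite{GH25} studied the free energy of an LV diffusion.

We treat arbitrary variance profiles beyond positive definiteness. The threshold is governed by the spectral edge $\lambda(V)$, and equals $\sqrt2$. Two obstructions appear for $1<\lambda(V)<\sqrt2$. On sparse graphs, skewed interactions can cause blow-up, so universality fails. Moreover, one highly connected species can create macroscopically different equilibria. The hypotheses of our main theorem exclude these two phenomena.

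The main proof does not use AMP. Uninvadable equilibria are the constrained critical points of a quadratic energy, which is no longer concave. We show that all of them have almost maximal energy, and we describe the points of almost maximal energy. The second step rests on a Gaussian comparison of van Handel \cite{vH17}. The first is an entropic form of the Kac-Rice method. This method was applied to LV systems in physics by Ros \emph{et al.}\ \cite{RRBBT23}, and our use of it is close in spirit to the trivialization theorem of Huang and Sellke \cite{HS23} for multi-species spherical spin glasses. Since we have neither blocks nor rotational invariance, we use Eldan's decomposition of measures \cite{Eld20,EM22}, together with a determinant inequality (Lemma~\ref{det}).

The results are stated in Section~\ref{results} and proved in Sections~\ref{prf-sys} to~\ref{prf-univ}. The counterexamples are treated in the appendix.

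\section{Sparse LV systems: problem statement and results}\label{results}

All objects depend on $n$, which runs along a sequence tending to infinity. Products, quotients, functions and inequalities of vectors are elementwise. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A_S$ for the principal submatrix of $A$ indexed by $S\subset[n]$. An event holds with high probability (w.h.p.) if its probability tends to one. The following hypothesis is always in force.

\begin{hypothesis}\label{h-model}
The deterministic symmetric matrix $V=[v_{ij}]$ has zero diagonal and uniformly bounded row sums, and $0\le v_{ij}\le\kappa$, where $0<\kappa=\kappa_n\to0$. We have $\Sigma_{ij}=\Sigma_{ji}=\sqrt{v_{ij}}X_{ij}$, where the $X_{ij}$, $i<j$, are independent and centered, with unit variance and with each moment uniformly bounded. The vector $r$ is deterministic, with entries in a fixed interval $[r_{\min},r_{\max}]\subset(0,\infty)$.
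\end{hypothesis}

The set of \emph{uninvadable equilibria} of \eqref{lv} is $\cU=\{u:\ u=(r+\Sigma u)_+\}$. When $\|\Sigma\|<1$, it consists of a single point, which is globally stable \cite{Tak96}. Define
\[
\lambda_+(\Sigma)=\max_{u\ge0,\ \|u\|=1}u^\T\Sigma u,\qquad
\lambda(V)=\inf_{\chi>0}\max_i\Bigl(\frac1{\chi_i}+(V\chi)_i\Bigr).
\]
The second expression is Lehner's formula \cite{Leh99} for the edge of the deterministic approximation of the spectrum of $\Sigma$. If all the row sums of $V$ equal $\alpha$, then $\lambda(V)=2\sqrt\alpha$.

Let $\xi\sim\cN(0,1)$, $f_i(t)=\EE(r_i+\sqrt t\,\xi)_+^2$ and $f(p)=[f_i(p_i)]$. Gaussian integration by parts gives
\begin{equation}\label{f}
f_i'(t)=\PP[r_i+\sqrt t\,\xi>0]>\tfrac12,\qquad f_i(t)-tf_i'(t)=r_i\,\EE(r_i+\sqrt t\,\xi)_+\ge r_i^2 .
\end{equation}
In particular, $f_i$ is increasing and strictly concave. With $\chi=1+\zeta$, the equations of \cite[Th.~5]{Hac24} read
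\begin{equation}\label{sys}
p=V\bigl(\chi^2f(p)\bigr),\qquad 1/\chi+V\bigl(\chi f'(p)\bigr)=1 .
\end{equation}

\begin{theorem}\label{th-sys}
System \eqref{sys} has a solution with $p\ge0$ and $\chi>0$ if and only if $\lambda(V)<\sqrt2$. This solution is unique. If $\limsup\lambda(V)<1$, its entries are uniformly bounded for large $n$.
\end{theorem}

\begin{hypothesis}\label{h-gauss}
The $X_{ij}$ are Gaussian, and $\kappa(\log n)^2\to0$.
\end{hypothesis}

\begin{theorem}\label{th-thr}
Under Hypothesis~\ref{h-gauss}, $\lambda_+(\Sigma)-\lambda(V)/\sqrt2\to0$ in probability. If $\limsup\lambda(V)<\sqrt2$, then w.h.p.\ every solution of \eqref{lv} converges to a point of $\cU$. If $\liminf\lambda(V)>\sqrt2$, then w.h.p.\ a non-empty open set of initial conditions gives unbounded solutions.
\end{theorem}

To describe $\cU$, we only need a bounded approximate solution of \eqref{sys}. This deterministic condition is part of the \emph{conclusion} of \cite[Th.~5]{Hac24}.

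\begin{hypothesis}\label{h-sol}
There are a constant $C$ and deterministic vectors $p\in[0,C]^n$, $\chi\in[1,C]^n$ that satisfy both equations \eqref{sys} up to errors tending to zero in the max norm.
\end{hypothesis}

Given such vectors, let $\bmu$ be the average over $i\in[n]$ of the laws of $\chi_i(r_i+\sqrt{p_i}\,\xi)_+$. Let $d_2$ be the quadratic Wasserstein distance. Our main result is the following.

\begin{theorem}\label{th-main}
Under Hypotheses~\ref{h-gauss} and~\ref{h-sol}, w.h.p.\ every solution of \eqref{lv} converges to a point of $\cU$. Moreover, in probability,
\begin{gather}
\sup_{u\in\cU}d_2(\mu^u,\bmu)\to0,\qquad
\sup_{u\in\cU}\frac1n\Bigl|\#\{i:u_i>0\}-\sum_if_i'(p_i)\Bigr|\to0,\label{law}\\
\sup_{u,u'\in\cU}\|u-u'\|/\sqrt n\to0.\label{diam}
\end{gather}
\end{theorem}

\begin{corollary}\label{types}
Assume Hypothesis~\ref{h-gauss}. Let $a:[n]\to[k]$ be onto, with $k$ fixed. Fix probability measures $\nu_1,\dots,\nu_k$ on $[r_{\min},r_{\max}]$ and a non-negative $k\times k$ matrix $B$ such that $\pi_aB_{ab}=\pi_bB_{ba}$ for some $\pi>0$. Suppose that for each $b\in[k]$ and each continuous $\psi$,
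\[
\max_i\Bigl|\sum_{j:\,a(j)=b}v_{ij}\psi(r_j)-B_{a(i)b}\int\psi\,d\nu_b\Bigr|\to0 .
\]
If $\lambda(B)<\sqrt2$, then Hypothesis~\ref{h-sol} holds with $p_i,\chi_i$ depending only on $a(i)$, so Theorem~\ref{th-main} applies. If $\lambda(B)>\sqrt2$, then w.h.p.\ \eqref{lv} has unbounded solutions.
\end{corollary}

For instance, let $r=1$ and let $V$ be $\alpha/K$ times the adjacency matrix of \emph{any} $K$-regular graph with $K\gg(\log n)^2$. The range $\alpha<1/4$ of \cite{Hac24} becomes $\alpha<1/2$, and the constant $1/2$ is optimal.

For general entries, the condition of \cite{Hac24} on the row sums can be dropped.

\begin{theorem}\label{th-univ}
Assume, as in \cite{Hac24}, that each row of $V$ has $O(1/\kappa)$ non-zero entries, that the row sums are bounded away from zero, and that $\limsup\|\Sigma\|<1$ almost surely. Then $\limsup\lambda(V)<1$, and \eqref{law} holds with the solution of \eqref{sys}.
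\end{theorem}

Neither Gaussianity nor Hypothesis~\ref{h-sol} can simply be omitted from Theorem~\ref{th-main}.

\begin{proposition}\label{counter}
(a) For each $\alpha>1/4$, there are a two-point law for the $X_{ij}$ and $K$-regular profiles as above, with $K\ge n^c$ for some $c>0$, such that w.h.p.\ \eqref{lv} has unbounded solutions.

(b) For each $a\in(1,2)$, there is a model satisfying Hypothesis~\ref{h-gauss} and $\limsup\lambda(V)\le\sqrt a$ in which, with probability bounded away from zero, two points of $\cU$ have mean abundances differing by at least a positive constant.
\end{proposition}

\begin{remark}
When $\|\Sigma\|>1$, we prove uniqueness only in the sense \eqref{diam}. We do not claim that $\cU$ is a singleton.
\end{remark}

Below, $C,c>0$ are constants whose value may change. Their dependence on auxiliary parameters is shown by subscripts. The standard concentration, comparison and entropy inequalities that we use can be found in \cite{BLM13}.

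\section{Proofs of Theorem~\ref{th-sys} and Corollary~\ref{types}}\label{prf-sys}

Rescaling $\chi$ shows that $\lambda(aV)=\sqrt a\,\lambda(V)$. Replacing $\chi$ by $\chi\wedge\delta^{-1}$ increases $\max_i(1/\chi+V\chi)_i$ by at most $\delta$, so near-optimal vectors can be taken bounded.

If \eqref{sys} has a solution, its second equation gives $\lambda(V)\le(\min_if_i'(p_i))^{-1/2}<\sqrt2$. In the same way, Hypothesis~\ref{h-sol} implies $\limsup\lambda(V)<\sqrt2$.

For $q\in\RR_+^n$, define
\[
\cE(q)=\sum_i\Bigl(\sqrt{q_i\,f_i((Vq)_i)}-\frac{q_i}2\Bigr).
\]
For $q>0$, put $p=Vq$ and $\chi=\sqrt{q/f(p)}$. Then $2\nabla\cE(q)=1/\chi+V(\chi f'(p))-1$. Thus the solutions of \eqref{sys} correspond bijectively to the critical points of $\cE$ in $(0,\infty)^n$.

Each term of $\cE$ is concave, because a geometric mean of non-negative concave functions is concave. If $\cE$ is affine on a segment of $(0,\infty)^n$, so is each term. The strict concavity of the $f_i$ then forces $Vq$ to be constant on the segment, and that of the square root forces $q$ to be constant. Hence there is at most one critical point.

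For every $\chi>0$, we have $2\sum_i\sqrt{q_i(Vq)_i}\le q^\T(1/\chi+V\chi)$. Since $\sqrt{f_i(t)}\le r_i+\sqrt{t/2}$, it follows that
\[
\cE(q)\le\|r\|\,\|q\|_1^{1/2}-\tfrac12\bigl(1-\lambda(V)/\sqrt2\bigr)\|q\|_1 .
\]
If $\lambda(V)<\sqrt2$, a maximizer therefore exists. It is positive, since the derivative in $q_i$ at $q_i=0$ is $+\infty$.

Suppose now that $\lambda(V)\le1-2c$. Choose $\chi^0\le2/c$ with $1/\chi^0+V\chi^0\le1-c$. The iterates of the increasing map $\chi\mapsto1/(1-V\chi)$, started from $1$, converge to a fixed point $\chi^1\le\chi^0$. The vector $w=1/\chi^1-1/\chi^0\in[0,1]^n$ satisfies
\[
w\ge c+V(\chi^0-\chi^1)\ge c+V\bigl((\chi^1)^2w\bigr).
\]
Since $f(p)\le r^2+p$, the map $(p,\chi)\mapsto\bigl(V(\chi^2f(p)),\,1/(1-V(\chi f'(p)))\bigr)$ preserves the box $\{0\le p\le Cw,\ 1\le\chi\le\chi^1\}$ for a large constant $C$. By Brouwer's theorem, the solution lies in this box. Theorem~\ref{th-sys} is proved.

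For the corollary, put $\bar f_a(t)=\int\EE(s+\sqrt t\,\xi)_+^2\,\nu_a(ds)$. If $\lambda(B)<\sqrt2$, the existence argument applies to $\sum_a\pi_a\bigl((q_a\bar f_a((Bq)_a))^{1/2}-q_a/2\bigr)$, and solves \eqref{sys} with $(B,\bar f)$ in place of $(V,f)$. The vectors $[p_{a(i)}]$ and $[\chi_{a(i)}]$ satisfy Hypothesis~\ref{h-sol}. Next, evaluating $1/\chi+V\chi$ at an index that minimizes $\chi$ within each type shows that $\lambda(V)\ge\lambda(B)-o(1)$. The second assertion thus follows from Theorem~\ref{th-thr}. \qed

\section{Proof of Theorem~\ref{th-thr}}

\subsection{The dynamics}

Define the energy $H(u)=r^\T u-\frac12\|u\|^2+Q(u)$, where $Q(u)=\frac12u^\T\Sigma u$. On $\cU$, we have $u^\T(I-\Sigma)u=r^\T u$. Hence
\begin{equation}\label{onU}
H(u)=\tfrac12r^\T u,\qquad(1-\lambda_+(\Sigma))\|u\|\le\|r\|\qquad(u\in\cU).
\end{equation}

\begin{lemma}\label{dyn}
If $\lambda_+(\Sigma)<1$ and no principal minor of $I-\Sigma$ vanishes, every solution of \eqref{lv} converges to a point of $\cU$. If $\lambda_+(\Sigma)>1$, a non-empty open set of initial conditions gives unbounded solutions.
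\end{lemma}
\begin{proof}
Along a solution, $\dot H=\sum_iu_i(\partial_iH)^2$. By LaSalle's principle, the limit set of a bounded solution is a connected set of equilibria. The equilibria with support $S$ solve $(I-\Sigma_S)u_S=r_S$, and $H$ is constant on the solutions of this equation.

In the first case, the superlevel sets of $H$ in $\RR_+^n$ are compact and the equilibria are finite in number, so each solution converges. If its limit $\bar u$ had $\bar u_i=0<(r+\Sigma\bar u)_i$, then $u_i(t)$ would eventually increase, which is impossible. In the second case, $H$ is unbounded above on $(0,\infty)^n$. It suffices to start where $H$ exceeds its finitely many values at equilibria.
\end{proof}

Each principal minor is a non-zero polynomial in the $X_{ij}$, so it is almost surely non-zero in the Gaussian case. It remains to estimate $\lambda_+(\Sigma)$. By Gaussian concentration, its variance is $O(\kappa)$. We also record that under Hypothesis~\ref{h-gauss}, $\EE\|\Sigma\|\le C$ and $\|\Sigma\|\le C$ w.h.p.\ \cite[Th.~1.1]{BvH16}.

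\subsection{Upper bound on $\lambda_+(\Sigma)$}

Assume Hypothesis~\ref{h-gauss}. Fix $R\ge1$, let $\cB=\{u\ge0:\|u\|^2\le Rn\}$, and let $g\sim\cN(0,I)$.

\begin{lemma}\label{SF}
Uniformly over non-empty compact sets $T\subset\cB$ and continuous functions $A$,
\[
\EE\max_T(Q+A)\le\EE\max_{u\in T}\Bigl(\sum_ig_iu_i\sqrt{(Vu^2)_i}+A(u)\Bigr)+o(n).
\]
The variance of $\max_T(Q+A)$ is $o(n^2)$.
\end{lemma}
\begin{proof}
By \cite[Lemma~4.6]{vH17} with $\gamma=1$,
\[
\EE(Q(u)-Q(w))^2\le\bigl\|u\sqrt{Vu^2}-w\sqrt{Vw^2}\bigr\|^2-\tfrac14(u^2-w^2)^\T V(u^2-w^2).
\]
The Sudakov-Fernique inequality gives the claim with an additional term $\frac12\zeta^\T u^2$ in the maximum, where $\zeta\sim\cN(0,(V^2)^{1/2})$ is independent of $g$. Since $\EE\zeta_i^2\le(\sum_jv_{ij}^2)^{1/2}\le C\sqrt\kappa$, this term contributes at most $Cn\kappa^{1/4}\sqrt{\log n}=o(n)$. The variance is at most $\max_{\cB}\EE Q(u)^2\le\kappa R^2n^2$.
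\end{proof}

\begin{lemma}\label{LLN}
Let $|\psi_i(0,s)|\le C(1+s^2)$ and $|\psi_i(t,s)-\psi_i(t',s)|\le C(1+s^2)(|t-t'|+|\sqrt t-\sqrt{t'}|)$. Put $\bar\psi_i(t)=\EE\psi_i(t,\xi)$. Then
\[
\EE\max_{u\in\cB}\Bigl|\sum_i\psi_i((Vu^2)_i,g_i)-\bar\psi_i((Vu^2)_i)\Bigr|=o(n).
\]
\end{lemma}
\begin{proof}
Replacing $t$ by $t+\delta$ costs $C\sqrt\delta\,n$ and makes $\psi_i$ Lipschitz in $t$, with constant $C_\delta(1+s^2)$. Let $\epsilon_i$ be independent random signs. By symmetrization and the contraction principle, the new expectation is at most
\[
C\sqrt n+C_\delta Rn\,\EE\max_j\Bigl|\sum_i\epsilon_i(1+g_i^2)v_{ij}\Bigr| .
\]
By Bernstein's inequality, the last expectation is $O(\sqrt{\kappa\log n}+\kappa\log n)$. Let $n\to\infty$, then $\delta\to0$.
\end{proof}

Choose $\chi\le C_\delta$ with $1/\chi+V\chi/2\le\lambda(V)/\sqrt2+\delta$. We have $2g_iu_i\sqrt t\le u_i^2/\chi_i+\chi_i(g_i)_+^2t$. The two lemmas, with $T=\{u\ge0:\|u\|^2=n\}$, give $\EE\lambda_+(\Sigma)\le\lambda(V)/\sqrt2+\delta+o(1)$.

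\subsection{Lower bound on $\lambda_+(\Sigma)$}

The next lemma needs only Hypothesis~\ref{h-model}. Fix $a\in(0,1]$. Let $S$ contain each index with probability $a$, independently of the other indices and of $\Sigma$. Define vectors $M_0=1$, $M_1=0$ and $M_{k+2}=\sum_{l=0}^kM_{k-l}\,(aVM_l)$.

\begin{lemma}\label{walks}
(i) $\EE\bigl[((\Sigma_S^k)_{ii}-M_k(i))^2\,\big|\,i\in S\bigr]\le C_k\sqrt\kappa$.

(ii) If $\liminf_n\min_i\PP[\|\Sigma_S\|\le z\mid i\in S]>0$, then $\limsup\sqrt a\,\lambda(V)\le z$.
\end{lemma}
\begin{proof}
(i) Expand the first two moments over closed walks from $i$. Only terms in which each edge is used at least twice survive. Summing over the labels of a spanning tree gives a bounded factor, because the row sums of $V$ are bounded. An edge outside this tree, or used more than twice, gives a further factor $O(\sqrt\kappa)$. What remains is one doubled plane tree for the first moment, and two such trees meeting only at $i$ for the second. Each non-root vertex carries a factor $a$. Allowing labels to coincide costs $O(\kappa)$, and the sums become $M_k(i)$ and $M_k(i)^2$.

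(ii) By (i), $0\le M_k\le z^k+o(1)$ for each $k$. Take $y>z$ and $\chi=\sum_{k\le L}M_ky^{-k-1}\ge1/y$. The recursion gives
\[
1+\chi\,(aV\chi)-y\chi\le C\sum_{j\ge L-1}(j+1)z^jy^{-j-2}+o(1).
\]
Divide by $\chi$, and let $n\to\infty$, $L\to\infty$ and $y\downarrow z$.
\end{proof}

For a product $K$ of sets among $\RR_+,\RR_-,\RR,\{0\}$, consider the event that $u^\T\Sigma u>z\|u\|^2$ for some $u\in K$. Varying only the $i$th factor gives four events $E_+,E_-,E_\RR,E_0$, with $E_\RR=E_+\cup E_-$ and $E_0\subset E_+\cap E_-$. Changing the sign of row and column $i$ shows that $\PP(E_+)=\PP(E_-)$. Hence $2\PP(E_+)\ge\PP(E_\RR)+\PP(E_0)$. Apply this to each coordinate in turn. With $a=1/2$, we get
\[
\PP[\lambda_+(\Sigma)>z]\ge\PP[\lambda_{\max}(\Sigma_S)>z]\ge\tfrac12\PP[\|\Sigma_S\|>z].
\]
If $\EE\lambda_+(\Sigma)$ has a limit smaller than $z$ along a subsequence, the left side tends to zero. Lemma~\ref{walks} then gives $\limsup\lambda(V)/\sqrt2\le z$ along this subsequence. Theorem~\ref{th-thr} follows. \qed

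\section{Proof of Theorem~\ref{th-main}}\label{prf-main}

\subsection{Proof outline}

The convergence of the trajectories follows from Theorem~\ref{th-thr}, since $\limsup\lambda(V)<\sqrt2$. By \eqref{onU}, we can fix $R$ so that $\cU\subset\cB$ w.h.p. Put
\[
q^\star=\chi^2f(p),\qquad E_\star=\tfrac12\chi^\T\bigl(f(p)-pf'(p)\bigr),\qquad u^\circ=\chi\,(r+\sqrt p\,g)_+ .
\]
The scalar product of the second equation of \eqref{sys} with $q^\star$ gives $\|q^\star\|_1=\chi^\T(f(p)+pf'(p))+o(n)$. Therefore $\cE(q^\star)=E_\star+o(n)$. We shall prove two propositions.

\begin{proposition}\label{up}
Let $\delta>0$, and let $\mathcal O_n$ be deterministic sets that contain $u^\circ$ w.h.p. There is $c>0$ such that w.h.p., $H\le E_\star+\delta n$ on $\cB$, and $H\le E_\star-cn$ at all points of $\cB$ at distance at least $\delta\sqrt n$ from $\mathcal O_n$.
\end{proposition}

\begin{proposition}\label{low}
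For each $\delta>0$ there is $\theta>0$ such that w.h.p., every $u\in\cU$ satisfies
\[
H(u)\ge\cE(q^\star)-\delta n\qquad\text{and}\qquad\#\{i:|(r+\Sigma u)_i|\le\theta\}\le\delta n.
\]
\end{proposition}

Together, they show that w.h.p.,
\begin{equation}\label{transfer}
H(u)=E_\star+o(n)\quad\text{and}\quad\operatorname{dist}(u,\mathcal O_n)=o(\sqrt n),\qquad\text{uniformly in }u\in\cU .
\end{equation}
The coordinates of $u^\circ$ are independent with bounded fourth moments, so $d_2(\mu^{u^\circ},\bmu)\to0$ in probability. This gives the first part of \eqref{law}. Next, observe that
\begin{equation}\label{small}
\PP[|r_i+\sqrt t\,\xi|\le\theta]\le C\theta\qquad\text{for all }t\ge0,\ \theta\le r_{\min}/2 .
\end{equation}
Thus both $\bmu$ and, by Proposition~\ref{low}, the measures $\mu^u$ give a small mass to $(0,\theta]$. The second part of \eqref{law} follows. The convergence \eqref{diam} is proved in Section~\ref{sec-diam}.

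\subsection{Proof of Proposition~\ref{up}}

For $u\in\cB$, write $t=Vu^2$ and $y=r+g\sqrt t$. Lemma~\ref{SF} compares $H(u)$ with
\[
\widehat H(u)=u^\T y-\tfrac12\|u\|^2\le\frac12\sum_i\Bigl(\chi_i(y_i)_+^2-(1-1/\chi_i)u_i^2-\frac{(u_i-\chi_i(y_i)_+)^2}{\chi_i}\Bigr).
\]
In this proof, $o(n)$ denotes errors whose supremum over $\cB$ has expectation $o(n)$. By Lemma~\ref{LLN}, $\chi^\T y_+^2=\chi^\T f(t)+o(n)$. By \eqref{sys},
\begin{equation}\label{ons}
(1-1/\chi)^\T u^2=(\chi f'(p))^\T Vu^2+o(n).
\end{equation}
Let $D_i(s)=f_i(p_i)+f_i'(p_i)(s-p_i)-f_i(s)\ge0$. We obtain
\[
\widehat H(u)\le E_\star-cN(u)+o(n),\qquad N(u)=\sum_iD_i(t_i)+\|u-\chi y_+\|^2 .
\]
The function $D_i$ is convex and vanishes only at $p_i$. By compactness in $(r_i,p_i)$, for each $\delta'>0$ we have $|s-p_i|\le\delta'+C_{\delta'}D_i(s)$. Using Lemma~\ref{LLN} again,
\[
\|u-u^\circ\|^2\le2N(u)+C\sum_ig_i^2|t_i-p_i|\le C_{\delta'}N(u)+C\delta'n+o(n).
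\]
Take $\delta'$ small compared with $\delta^2$. Apply Lemma~\ref{SF} to $\cB$, and to the set of its points at distance at least $\delta\sqrt n$ from $\mathcal O_n$. \qed

\subsection{A determinant inequality}

For $\eta\in(0,1]$, let $L_\eta(S)=\log|\det((1+\mathrm i\eta)I-\Sigma_S)|$. On the event $\|\Sigma\|\le C$, adding one index to $S$ changes $L_\eta(S)$ by at most $C_\eta$, since the Schur complement has modulus between $\eta$ and $C/\eta$.

\begin{lemma}\label{det}
Fix $\eta$. There are random variables $e_n\ge0$ with $\EE e_n=o(n)$ such that for every $S\subset[n]$ and every $k\in(0,\infty)^S$ with $\|\diag(k)^{-1/2}V_S\diag(k)^{-1/2}\|<1$,
\[
L_\eta(S)\le\frac12\sum_{i\in S}(\log k_i-1)+\max_{a\in\RR^S}\Bigl(1^\T a-\frac12a^\T(V_S+\diag k)a\Bigr)+2\eta n+e_n .
\]
\end{lemma}
\begin{proof}
Write $V$ for $V_S$. By \cite[Th.~2.1]{AEK19}, for $d\in\RR^S$ the equation $1/\sm=d+\mathrm i\eta-V\sm$ has a unique solution $\sm=a-\mathrm i b$ with $b>0$. For $d=1$, we have $\sm_i=\int(1+\mathrm i\eta-s)^{-1}\nu_i(ds)$, where the $\nu_i$ are probability measures on a fixed compact interval. Their moments are the $M_l(i)$ of Lemma~\ref{walks}, for the profile $V_S$ without dilution. The equation reads
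\begin{equation}\label{dyson}
a/|\sm|^2=d-Va,\qquad b/|\sm|^2=\eta+Vb .
\end{equation}
The Schur test with the vector $b/|\sm|$ shows that $\diag|\sm|\,V\diag|\sm|$ has norm less than $1$. So $\sm$ is smooth in $(d,\eta)$. For $d=1$, it also follows from $|\sm|\le1+|\sm|\,V|\sm|$ that $\|\sm\|\le2\sqrt n$, as in \cite{AEK19}. Define
\[
\cL(d,\eta)=\operatorname{Re}\Bigl(\sum_i\bigl((d_i+\mathrm i\eta)\sm_i-1-\log\sm_i\bigr)-\tfrac12\sm^\T V\sm\Bigr).
\]
The expression is stationary in $\sm$, so $\nabla_d\cL=a$ and $\partial_\eta\cL=\|b\|_1$. Comparing derivatives in $\eta$ and behaviors at infinity gives $\cL(1,\eta)=\sum_i\int\log|1+\mathrm i\eta-s|\,\nu_i(ds)$.

By Lemma~\ref{walks}(i) and the method of moments, $\EE L_\eta(S)=\cL(1,\eta)+o(n)$ uniformly in $S$. As a function of the $X_{ij}$, $L_\eta(S)$ is Lipschitz with constant $C\sqrt{\kappa n}/\eta$. Since there are $2^n$ sets, $e_n=\max_S|L_\eta(S)-\cL(1,\eta)|$ has expectation at most $Cn\sqrt\kappa/\eta+o(n)$.

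It remains to bound $\cL$. The matrix $V+\diag k$ is positive definite. Put $U(d)=\frac12d^\T(V+\diag k)^{-1}d$, so that the maximum in the statement is $U(1)$. As $|a|\le1/\eta$, the function $\cL(\cdot,\eta)-U$ attains its maximum. At a maximizer, $d=Va+ka$. By \eqref{dyson}, for each $i$ either $a_i=0$, or $s_i:=1/(\sqrt{k_i}|\sm_i|)$ equals $1$. Substitution gives, at this point,
\[
\cL-U=\tfrac12\sum_i(\log k_i-1)+\tfrac12\eta\|b\|_1+\sum_i\log s_i .
\]
Whenever $s_i\ne1$, we have $b_i(\eta+(Vb)_i)=b_i^2/|\sm_i|^2=1$. We now use an estimate of Friedland-Karlin type \cite{FK75}:
\begin{align*}
\sum_i\log s_i-\eta\,b^\T\log s&=\frac12\sum_{i,j}v_{ij}b_ib_j\log(s_is_j)\le\frac12\bigl((bs)^\T V(bs)-b^\T Vb\bigr)\\
&\le\frac12\Bigl(\sum_i\frac{b_i^2}{|\sm_i|^2}-b^\T Vb\Bigr)=\frac\eta2\|b\|_1 .
\end{align*}
Since $b_i(1+\log s_i)\le b_is_i\le k_i^{-1/2}$, we have shown that for every $\eta'>0$,
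\[
\cL(1,\eta')\le U(1)+\tfrac12\sum_i(\log k_i-1)+\eta'\sum_ik_i^{-1/2}.
\]
Finally, $\cL(1,\eta)\le\cL(1,\eta')+2\eta n$ for $\eta'<\eta$, because $\|b\|_1\le2n$ when $d=1$. Let $\eta'\to0$.
\end{proof}

\subsection{An entropy inequality}

A \emph{selection} consists of events $\Omega$ determined by $\Sigma$, defined along a subsequence with $\liminf\PP(\Omega)>0$ and on which $\|\Sigma\|\le C$, together with a measurable choice $u^0(\Sigma)\in\cU\cap\cB$. Until the end of Section~\ref{prf-main}, probabilities and expectations are conditional on $\Omega$, and $\iota$ is an independent uniform index in $[n]$. Put $x^0=r+\Sigma u^0$, so that $u^0=x^0_+$. By selecting an offending equilibrium, we reduce Proposition~\ref{low} to the following bounds, for every selection and all small $\theta$, with $C$ independent of the selection:
\begin{equation}\label{goal}
\limsup_n\PP[|x^0_\iota|\le\theta]\le\frac C{\log(1/\theta)},\qquad\EE\,r^\T u^0\ge2\cE(q^\star)-o(n).
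\end{equation}
Fix $\eta\in(0,1]$, $\eps\in(0,\eta^2]$ and $M\ge1$.

\paragraph{Smoothing.}
Let $S^0$ be the support of $u^0$ and $N^0$ its complement. With $g\sim\cN(0,I)$ independent of $\Sigma$, define
\[
\Delta_{S^0}=\sqrt\eps\bigl((I-\Sigma_{S^0})^2+\eta^2\bigr)^{-1/2}g_{S^0},\qquad
\Delta_{N^0}=\Sigma_{N^0S^0}\Delta_{S^0}+\sqrt\eps\,g_{N^0}.
\]
Given $\Sigma$, each $\Delta_i$ is Gaussian with variance in $[c\eps,C\eps/\eta^2]$. Set
\[
x=x^0+\Delta,\quad u=x_+,\quad S=\{i:x_i>0\},\quad\varpi=\PP[|\Delta_\iota|\ge|x^0_\iota|].
\]
For fixed $x$, let $\mathsf P_x$ be the original Gaussian law of $\Sigma$ conditioned on $\Sigma u+\sqrt\eps\,\tilde g=x-r$, where $\tilde g$ is an independent standard Gaussian vector. The left side has covariance
\[
\Gamma=\diag(Vu^2+\eps)+\diag(u)V\diag(u).
\]
We write $\omega_\star=\Gamma^{-1}(x-r)$ and $\|\omega\|_\Gamma^2=\omega^\T\Gamma\omega$.

\paragraph{Conditioning.}
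Let $w(\Sigma)\in[0,M]^n$ be arbitrary. It is only used in Section~\ref{sec-diam}, and all estimates are uniform in it. Let $O'_i=\operatorname{sign}(x_i)\lfloor x_i^2/M^2\rfloor$. Since $\EE\|O'\|_1\le Cn/M^2$, comparison with the weights $e^{-M|j|}$ on $\mathbb Z$ shows that $O'$ has entropy at most $Cn/M$. Given $O'$, each coordinate of
\[
\Phi=\bigl(\1_S,\ u,\ u^2,\ uw\1_{|x|<M}\bigr)\in\RR^{4n}
\]
stays in an interval of length $M^2$. Let $O=(O',\sqrt t\,\Phi+Z)$, with $Z$ an independent standard Gaussian vector. We use the identity $\frac d{dt}\EE\tr\cov(\Phi|O)=-\EE\|\cov(\Phi|O)\|_F^2$ as in \cite{Eld20,EM22}, where $\|\cdot\|_F$ is the Frobenius norm. It provides $t\le\sqrt\kappa$ such that $\EE\|\cov(\Phi|O)\|_F^2\le C_Mn/\sqrt\kappa$. Fix this $t$, and write $\EE_O=\EE[\,\cdot\,|O]$. The mutual information $\mathsf I$ between $(\Sigma,x)$ and $O$ is at most $Cn/M+C_M\sqrt\kappa\,n$.

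Suppose that each $\psi_i$ is a linear combination of the four coordinates of $\Phi$ at site $i$, with $O$-measurable coefficients bounded independently of $n$. Since $\|V^2\|_F^2\le C\kappa n$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{loc}
\EE\|V(\psi-\EE_O\psi)\|^2=\EE\tr\bigl(V^2\cov(\psi|O)\bigr)=o(n).
\end{equation}
Define
\[
\phi=\EE_O\1_S,\quad q=\EE_Ou^2,\quad\ell=r\,\EE_Ou,\quad P=Vq+\eps,\quad\cA=\{i:O_i'=0,\ P_i\le M\}.
\]
Then $\EE P_\iota\le C$ and $\PP[\iota\notin\cA]\le C/M$. Let $h_i$ be the differential entropy of the law of $x_i$ given $O$. Let $\cD\ge0$ be the expected relative entropy of the law of $\Sigma$ given $(x,O)$ with respect to $\mathsf P_x$.

\begin{lemma}\label{master}
Let $\omega=\omega(x,O)$ vanish outside $\cA$ and have entries bounded independently of $n$. Put
\[
J_i=h_i-\tfrac12\log(2\pi P_i)+\EE_O\bigl[\tfrac12P_i\omega_i^2-\omega_i(x_i-r_i)\bigr].
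\]
Then, with $\mathrm{err}=C_\eta\varpi^{1/4}+C/\sqrt{\eps M}+o(1)$,
\[
\cD+\tfrac12\EE\|\omega-\omega_\star\|_\Gamma^2\le\EE L_\eta(S)+\EE\sum_{i\in\cA}J_i+\tfrac12\EE(\omega u)^\T V(\omega u)+n\,\mathrm{err}.
\]
\end{lemma}
\begin{proof}
Let $\rho(x)$ be the density of $\cN(0,\Gamma)$ at $x-r$, and $\mathsf n_\eps$ the density of $\cN(0,\eps I)$. The density of $\mathsf P_x$ with respect to the original law of $\Sigma$ is $\mathsf n_\eps(x-r-\Sigma u)/\rho(x)$. Bayes' formula and the chain rule give
\[
\cD=O(1)-h(x|\Sigma)-\EE\log\mathsf n_\eps(x-r-\Sigma u)+\EE\log\rho(x)+h(x|O)+\mathsf I,
\]
where the bounded term comes from the conditioning on $\Omega$. We have $h(x|O)\le\EE\sum_ih_i$ and $h(x|\Sigma)=\frac n2\log(2\pi e\eps)-\EE L_\eta(S^0)$. Moreover, $\EE L_\eta(S^0)\le\EE L_\eta(S)+C_\eta\varpi n$.

Write $u=u^0+\1_{S^0}\Delta+\Delta'$. Then $|\Delta'|\le|\Delta|\1_{|\Delta|\ge|x^0|}$, so $\EE\|\Delta'\|^2\le C_\eta\eps\sqrt\varpi\,n$. Also
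\[
x-r-\Sigma u=\bigl((I-\Sigma_{S^0})\Delta_{S^0},\ \sqrt\eps\,g_{N^0}\bigr)-\Sigma\Delta' .
\]
The first vector has mean square norm at most $\eps n$. Hence $-\EE\log\mathsf n_\eps\le\frac n2\log(2\pi e\eps)+C_\eta\varpi^{1/4}n$.

Next, write $\Gamma=D^{1/2}(I+T)D^{1/2}$ with $D=\diag(Vu^2+\eps)$, and put $s=\kappa\|u\|^2/\eps$. We have $\tr T=0$ and
\[
\tr T^2=\sum_{i,j}\frac{v_{ij}^2u_i^2u_j^2}{D_{ii}D_{jj}}\le\frac\kappa\eps\sum_ju_j^2\frac{(Vu^2)_j}{D_{jj}}\le s .
\]
The eigenvalues of $I+T$ are at least $1/(1+s)$, since those of $\Gamma$ are at least $\eps$. Thus $\log\det(I+T)\ge-Cs(1+\log(1+s))$. The expectation of this bound is $o(n)$, because $\kappa\log n\to0$. Completing the square, we get, up to a term of expectation $o(n)$,
\[
\log\rho(x)\le\sum_i\Bigl(-\tfrac12\log(2\pi D_{ii})+\tfrac12D_{ii}\omega_i^2-\omega_i(x_i-r_i)\Bigr)+\tfrac12(\omega u)^\T V(\omega u)-\tfrac12\|\omega-\omega_\star\|_\Gamma^2 .
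\]
By \eqref{loc}, we may replace $D_{ii}$ by $P_i$. Finally, $h_i-\frac12\log(2\pi P_i)\le\frac12\log(e\,\EE_Ox_i^2/\eps)\le C(\EE_Ox_i^2/\eps)^{1/2}$. By Cauchy-Schwarz, the indices outside $\cA$ contribute at most $Cn/\sqrt{\eps M}$.
\end{proof}

\subsection{Proof of Proposition~\ref{low}}

\paragraph{A first choice of $\omega$.}
Take $\omega_i=(x_i-r_i)/(2P_i)$ on $\cA$. We have $L_\eta(S)\le Cn$ and $(\omega u)^\T V(\omega u)\le(\omega^2)^\T Vu^2$. Lemma~\ref{master} and \eqref{loc} yield
\begin{equation}\label{crude}
\EE\sum_{i\in\cA}\KL\bigl(\operatorname{Law}(x_i|O)\,\big\|\,\cN(r_i,2P_i)\bigr)\le(C+\mathrm{err})n .
\end{equation}
Use this with $\eta=1$, $\eps=\theta^4$ and $M$ large, so that $\mathrm{err}\le C$. The inequality $\nu(E)\log(1/\nu'(E))\le\KL(\nu\|\nu')+\log2$ and \eqref{small} give $\limsup\PP[|x_\iota|\le2\theta]\le C/\log(1/\theta)$. Since $\PP[|\Delta_\iota|>\theta]\le C\theta^2$, the first bound of \eqref{goal} follows.

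For any fixed $\eta$, this bound implies that $\limsup_n\varpi\to0$ as $\eps\to0$. From now on, given $\eta$, we take $\eps$ small, then $M$ large, then $n$ large. In particular, $\mathrm{err}\le\eta$. By \eqref{crude} and the variational formula for relative entropy,
\begin{equation}\label{second}
\EE\sum_{i\in\cA}(x_i-r_i)^2/P_i\le Cn .
\end{equation}

\paragraph{Local parameters.}
Let $\cG=\{i\in\cA:q_i>\phi_i/M^2\}$. For $i\in\cA\setminus\cG$, Markov's inequality gives $\frac34\phi_i\le\PP[0<x_i\le2/M\,|\,O]$. The density of $x_i$ is at most $C/\sqrt\eps$, so
\begin{equation}\label{AG}
\EE\sum_{i\in\cA\setminus\cG}\phi_i\le C_\eps n/M .
\end{equation}
For $i\in\cG$, let $\hc_i$ be the positive root of
\begin{equation}\label{root}
\phi_iP_i\hc_i^2+\ell_i\hc_i=q_i .
\end{equation}
It lies between two positive constants depending on $\eps$ and $M$, because $M^{-2}\le q_i/\phi_i\le M^2$, $\eps\le P_i\le M$ and $0\le\ell_i\le r_i\sqrt{\phi_iq_i}$. Since $\ell\ge0$, we have
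\begin{equation}\label{key}
V(\phi\hc^2P\1_\cG)\le Vq=P-\eps .
\end{equation}
Also $\EE_O(x_i-r_i)^2\ge q_i-2\ell_i=\phi_iP_i\hc_i^2+\ell_i(\hc_i-2)$. Separating the cases $\hc_i\le2$ and $\hc_i>2$, we deduce from \eqref{second} that
\begin{equation}\label{L2}
\EE\sum_{i\in\cG}\phi_i\hc_i^2\le Cn .
\end{equation}
Define $O$-measurable vectors $z$ and $m$, both zero outside $\cG$, by
\begin{equation}\label{z}
m_i=\phi_i\hc_iz_i,\qquad(1+\sqrt\eta)\,z_i/\hc_i+(Vm)_i=1\qquad(i\in\cG).
\end{equation}
By \eqref{key}, the map $z\mapsto\hc\,V(\phi\hc z)$ has norm at most $1$ for the norm $\max_\cG|z_i|/(\hc_iP_i)$. So \eqref{z} has a unique solution, bounded independently of $n$.

\paragraph{The determinant.}
Let $S'$ be the set of $i\in S\cap\cG$ such that $(V(\hc^2P\1_{S\cap\cG}))_i\le P_i$. By \eqref{key} and \eqref{loc}, $\EE|(S\cap\cG)\setminus S'|=o(n)$. With \eqref{AG}, this gives $\EE|S\setminus S'|\le C_\eps n/M+o(n)$.

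The Schur test with the vector $\hc P$ shows that $\|\diag(\hc)V_{S'}\diag(\hc)\|\le1$. Lemma~\ref{det} therefore applies to $S'$ with $k=(1+\sqrt\eta)/\hc^2$, and the quadratic function in that lemma is strongly concave, uniformly in $n$. By \eqref{z}, its gradient at $a=\hc z\1_{S'}$ is the restriction of $V(m-a)$ to $S'$, whose mean square norm is $o(n)$ by \eqref{loc}. We may thus replace the maximum by the value at $a$. Using \eqref{loc} once more,
\begin{align}
\EE L_\eta(S)\le{}&\EE\sum_{i\in\cG}\Bigl(m_i-\phi_i\log\hc_i+\frac{\phi_i}2\bigl(\sqrt\eta-1-(1+\sqrt\eta)z_i^2\bigr)\Bigr)\notag\\
&-\tfrac12\EE m^\T Vm+\bigl(2\eta+C_{\eta,\eps}/M+o(1)\bigr)n .\label{Lbound}
\end{align}

\paragraph{A second choice of $\omega$.}
Put $y_i=x_i-(1-1/\hc_i)u_i$ on $\cG$, so that $u_i=\hc_i(y_i)_+$, and put $y_i=x_i$ elsewhere. Let $\mathsf K_i=\KL(\operatorname{Law}(y_i|O)\,\|\,\cN(r_i,P_i))$. Choose
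\[
\omega_i=\frac{y_i-r_i}{P_i}+\frac{\phi_i\hc_i(z_i-1)}{q_i}\,u_i\quad(i\in\cG),\qquad
\omega_i=\frac{x_i-r_i}{P_i}\1_{x_i\le0}\quad(i\in\cA\setminus\cG).
\]
By \eqref{root}, $\EE_O[\omega u]=m$. So $\EE(\omega u)^\T V(\omega u)=\EE m^\T Vm+o(n)$ by \eqref{loc}.

On $\cA\setminus\cG$, we have $J_i\le-\mathsf K_i+C\phi_i/\eps$. On $\cG$, the conditional entropy of $y_i$ is $h_i-\phi_i\log\hc_i$, and
\[
\tfrac12P_i\omega_i^2-\omega_i(x_i-r_i)=\frac{P_i}2\Bigl(\omega_i-\frac{y_i-r_i}{P_i}\Bigr)^2-\frac{(y_i-r_i)^2}{2P_i}-(1-1/\hc_i)\omega_iu_i .
\]
Together with \eqref{root}, this gives
\[
J_i=-\mathsf K_i+\phi_i\log\hc_i-m_i+\phi_iz_i+\tfrac12\phi_i(z_i-1)^2\bigl(1-\hc_i\ell_i/q_i\bigr).
\]
Insert these expressions and \eqref{Lbound} in Lemma~\ref{master}. The terms $m^\T Vm$ cancel, and we are left with
\begin{equation}\label{final}
\cD+\tfrac12\EE\|\omega-\omega_\star\|_\Gamma^2+\EE\sum_{i\in\cA}\mathsf K_i+\EE\sum_{i\in\cG}\frac{\phi_i\hc_i\ell_i}{2q_i}(z_i-1)^2+\frac{\sqrt\eta}2\,\EE\sum_{i\in\cG}\phi_i(z_i^2-1)\le4\eta n .
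\end{equation}

\paragraph{Passing to the limit.}
Now let $1/\eta$, $1/\eps$, $M$ and $n$ tend to infinity together, each slowly enough compared with the next. Errors that vanish in the iterated limit then become $o(1)$. In particular, $\EE\|\Delta\|^2=o(n)$.

The last term on the left of \eqref{final} is at least $-\sqrt\eta\,n/2$, so the other four are $o(n)$. By Talagrand's transport inequality, we can construct $\xi\sim\cN(0,1)$, independent of $(O,\iota)$, such that
\begin{equation}\label{couple}
\1_{\iota\in\cA}\,(y_\iota-r_\iota)/\sqrt{P_\iota}-\xi\to0\quad\text{in }L^2 .
\end{equation}
We evaluate vectors at $\iota$ and omit this index. Pinsker's inequality gives $\phi-f'(P)\to0$ in probability. Since $f'>1/2$, \eqref{AG} shows that $\PP[\iota\in\cG]\to1$. As $P$ is tight, \eqref{couple} and \eqref{f} give
\[
\ell/\hc-\bigl(f(P)-Pf'(P)\bigr)\to0,\qquad q/\hc^2-f(P)\to0\qquad\text{in probability}.
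\]
Thus $\phi\hc\ell/q$ is bounded away from zero in probability, and \eqref{final} forces $z\to1$ in probability. The variable $\1_\cG\phi(z^2-1)$ is at least $-1$, tends to zero in probability, and has expectation at most $8\sqrt\eta$. It therefore tends to zero in $L^1$, so $\phi z^2$ is uniformly integrable. By \eqref{L2} and Cauchy-Schwarz, $m$ is uniformly integrable. So is $Vm$, because $V$ has bounded row and column sums.

Put $p^\star=Vq^\star$. Concavity gives $f(p^\star)\le f(P)-Pf'(P)+f'(P)p^\star$. By the preceding limits and the lower bounds in \eqref{f}, there are numbers $s_n\downarrow1$ such that w.h.p., $z>0$ and $\hc f(p^\star)/(s_nz)\le\ell+mp^\star$. On this event, \eqref{z} gives $z/\hc\le1-Vm$, and therefore
\begin{equation}\label{dual}
2\sqrt{q^\star f(p^\star)/s_n}\le\frac z{\hc}\,q^\star+\frac{\hc f(p^\star)}{s_nz}\le q^\star-q^\star\,Vm+\ell+mp^\star .
\end{equation}
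Take expectations of the two extreme sides. The complementary event is negligible, by uniform integrability and because $\ell\ge0$. The terms containing $m$ cancel, because $V$ is symmetric. We get
\[
2\cE(q^\star)\le\EE\sum_i\ell_i+o(n)=\EE\,r^\T u^0+o(n).
\]
This proves \eqref{goal} and Proposition~\ref{low}. \qed

\subsection{The distance between two equilibria}\label{sec-diam}

We first record two inequalities. Let $(Y,Y')$ be Gaussian with both marginals $\cN(r_i,p_i)$. The Hermite expansion and the bound $1-s^k\le k(1-s)$ on $[-1,1]$ give
\begin{equation}\label{hermite}
\EE(Y_+-Y'_+)^2\le f_i'(p_i)\,\EE(Y-Y')^2 .
\end{equation}
By \eqref{f}, $pf'(p)\le(1-c)f(p)$. Hence
\begin{equation}\label{contr}
V(\chi^2f'(p)p)\le(1-c)p+o(1),
\end{equation}
with no error term for an exact solution of \eqref{sys}.

If \eqref{diam} fails, there is a selection with a second equilibrium $w^0(\Sigma)$ such that $\|u^0-w^0\|\ge c\sqrt n$. We may assume that \eqref{transfer} holds on $\Omega$ for the sets used below. We keep the preceding construction, with its slowly varying parameters. For a suitable $\delta_n\to0$, Bernstein's inequality shows that $u^\circ\wedge\eps^{-1}$ belongs w.h.p.\ to
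\[
\mathcal W=\{w\in[0,1/\eps]^n:\ \|w\|^2\le Cn,\ \|Vw^2-p\|_\infty\le\delta_n\}.
\]
By \eqref{transfer}, we can choose $w(\Sigma)\in\mathcal W$ with $\|w-w^0\|=o(\sqrt n)$. This is the vector used in $\Phi$. By \eqref{transfer} and \eqref{ons},
\begin{equation}\label{wenergy}
r^\T w+Q(w)-\sum_i\frac{w_i^2}{2\chi_i}=\tfrac12\chi^\T f(p)+o(n).
\end{equation}

\paragraph{The local parameters.}
By \eqref{transfer}, $u_\iota^2$ is uniformly integrable, $P_\iota-p_\iota\to0$ in $L^1$, and $\EE\,r^\T u^0=2\cE(q^\star)+o(n)$. The last fact means that the first inequality of \eqref{dual} is asymptotically an equality, which forces $\hc_\iota-\chi_\iota\to0$ in probability. On $\cG$, the second term of $\sqrt{P_i}\,\omega_i$ has conditional second moment at most $\phi_i(z_i-1)^2$. Therefore \eqref{couple} gives
\begin{equation}\label{ident}
\sqrt{P_\iota}\,\omega_\iota-\xi\to0,\qquad u_\iota-\chi_\iota(r_\iota+\sqrt{p_\iota}\,\xi)_+\to0\qquad\text{in }L^2 .
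\end{equation}
Put $b=\EE_O[uw]$, $a=Vb/P$ and $\sigma^2=p+\delta_n-a^2P$. Cauchy-Schwarz gives $\sigma^2\ge0$, and thus $a\le C/\sqrt\eps$.

\paragraph{A conditional comparison.}
For a fixed vector $w'$, the covariance of $Q(w')$ with $\Sigma u$ is $w'\,V(uw')$. The centered process under $\mathsf P_x$ is therefore $\widetilde Q(w')=Q(w')-\omega_\star^\T(w'\,V(uw'))$. On $\mathcal W$, the variance of $Q(w')$ is at most $Cn$. By Cauchy-Schwarz, replacing $\omega_\star$ by $\omega$ costs at most $C\sqrt n\|\omega-\omega_\star\|_\Gamma$, which has expectation $o(n)$ by \eqref{final}.

Let $T$ be the $(x,O)$-measurable set of those $w'\in\mathcal W$ for which
\[
\|V(uw'-b)\|+\|V(a(uw'-b))\|+\|V(u^2-q)\|\le e^{-1/\eps}\sqrt n,\qquad\|u\|^2\le Cn .
\]
By \eqref{loc} and the uniform integrability of $u_\iota^2$, we have $\PP[w\notin T]\le e^{-1/\eps}$ when $M$ and $n$ grow fast enough compared with $1/\eps$. The sums and maxima below have second moments at most $C\eps^{-C}n^2$, so this event is negligible. In particular,
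\begin{equation}\label{mean}
\EE Q(w)=\EE\widetilde Q(w)+\EE(aP\omega)^\T w+o(n).
\end{equation}
For $w',w''\in T$, write $d=w'-w''$ and $s=(w'+w'')/2$, so that $Q(w')-Q(w'')=d^\T\Sigma s$. Its variance under $\mathsf P_x$ is at most the unconditional variance of $d^\T\Sigma s-(ad)^\T(\Sigma u+\sqrt\eps\,\tilde g)$, which equals
\[
(d^2)^\T\bigl(Vs^2-2aV(su)+a^2(Vu^2+\eps)\bigr)+(ds)^\T V(ds)-2(ads)^\T V(du)+(adu)^\T V(adu).
\]
By the definitions of $\mathcal W$ and $T$, this is at most $\sum_i\sigma_i^2d_i^2+o(n)$, uniformly. With a new standard Gaussian vector $g'$, it follows that for every continuous $A$,
\begin{equation}\label{condSF}
\EE_{\mathsf P_x}\max_T(\widetilde Q+A)\le\EE_{g'}\max_{w'\in T}\bigl((\sigma g')^\T w'+A(w')\bigr)+o(n).
\end{equation}
Indeed, cover $T$ by $e^{C_\delta n}$ compact cells of diameter $\delta\sqrt n$, and keep a maximizer of $A$ in each. This costs $C\delta n$, since by Jensen's inequality the centered matrix under $\mathsf P_x$ has expected norm at most $C$. Add independent Gaussians of variance $o(n)$ to the comparison process at these points, apply the Sudakov-Fernique inequality, and let $n\to\infty$, then $\delta\to0$.

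Under $\mathsf P_x$, the maximum on the left of \eqref{condSF} is sub-Gaussian with variance proxy $Cn$. Replacing $\mathsf P_x$ by the true law of $\Sigma$ given $(x,O)$ therefore costs at most $C\sqrt{n\cD}=o(n)$ on average.

\paragraph{The overlap.}
Let $\tau\in(0,1)$, and let $\beta\in[-1,1]^n$ be $O$-measurable. Put $y'=r+aP\omega+\sigma g'$, and take
\[
A(w')=(r+aP\omega+\tau\beta u)^\T w'-\sum_i\frac{w_i'^2}{2\chi_i}.
\]
Combine \eqref{wenergy}, \eqref{mean} and \eqref{condSF}, and maximize over all $w'\ge0$ on the right side. This gives
\begin{align*}
\tfrac12\chi^\T f(p)+\tau\,\EE\beta^\T b&\le\tfrac12\EE\chi^\T(y'+\tau\beta u)_+^2+o(n)\\
&\le\tfrac12\chi^\T f(p)+\tau\,\EE\beta^\T(\chi uy'_+)+C\tau^2n+o(n),
\end{align*}
where the last step uses \eqref{ident}. Choose $\beta=\operatorname{sign}(b-\chi\EE_O[uy_+'])$, and let $n\to\infty$, then $\tau\to0$. We obtain $b=\chi\EE_O[uy'_+]+o(1)$, where $o(1)$ now means that the $\iota$th coordinate tends to zero in $L^1$.

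By \eqref{ident}, $b=\chi^2\EE_O[Y_+Y'_+]+o(1)$, where $(Y_i,Y_i')$ is conditionally Gaussian, with marginals $\cN(r_i,p_i)$ and covariance $(Vb)_i+o(1)$. Hence \eqref{hermite} gives, for $D=q^\star-b$,
\[
o(1)\le D\le\chi^2f'(p)(p-Vb)+o(1)=\chi^2f'(p)\,VD+o(1).
\]
Take the scalar product with $p$ and use \eqref{contr}. This gives $pD=o(1)$. Since also $o(1)\le D\le Cp+o(1)$, we conclude that $D=o(1)$. Finally, $\EE\|u\|^2$ and $\EE\|w\|^2$ both equal $\|q^\star\|_1+o(n)$ by \eqref{law}. So $\EE\|u-w\|^2=2\EE\sum_iD_i+o(n)=o(n)$, a contradiction. Theorem~\ref{th-main} is proved. \qed

\section{Proof of Theorem~\ref{th-univ}}\label{prf-univ}

There is $z<1$ such that $\liminf\PP[\|\Sigma\|\le z]>0$. Lemma~\ref{walks} gives $\limsup\lambda(V)<1$, and Theorem~\ref{th-sys} provides a bounded solution $(p,\chi)$ of \eqref{sys}. We follow the AMP argument of \cite{Hac24}, but start it at stationarity and use \eqref{contr} in place of the bound on the row sums.

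We need the following case of \cite[Th.~2]{Hac24}. Let the profile $S$ satisfy the conditions imposed on $V$, and let $W=[\sqrt{S_{ij}}X_{ij}]$ satisfy $\|W\|\le C$ w.h.p. Let $x^0,\eta$ be deterministic, with the entries of $\eta$ and $x^0+\eta$ in a fixed compact subset of $(0,\infty)$. Put $Z^0=x^0$, and let $Z^1,Z^2,\dots$ be centered jointly Gaussian vectors with $\EE Z^{t+1}Z^{s+1}=S\,\EE(Z^t+\eta)_+(Z^s+\eta)_+$. Define
\[
x^{t+1}=W(x^t+\eta)_+-\bigl(S\,\PP[Z^t+\eta>0]\bigr)(x^{t-1}+\eta)_+,
\]
the last term being absent for $t=0$. Then, for bounded deterministic weights $\beta_i$ and $\psi$ pseudo-Lipschitz of order two,
\[
\frac1n\sum_i\beta_i\bigl(\psi(\eta_i,x_i^1,\dots,x_i^t)-\EE\psi(\eta_i,Z_i^1,\dots,Z_i^t)\bigr)\to0\quad\text{in probability.}
\]
Take $S=\diag(\chi)V\diag(\chi)$, $\eta=\sqrt\chi\,r$ and $x^0=\sqrt{\chi f(p)}-\eta$. By splitting the range of $\chi$ into short intervals and using the weights, we may let the test functions below depend on $\chi_i$. Put $y^t=r+x^t/\sqrt\chi$, $Y^t=r+Z^t/\sqrt\chi$ and $u^t=\chi y^t_+$. By \eqref{sys}, for all $t\ge1$ we have $Y_i^t\sim\cN(r_i,p_i)$ and
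\[
y^{t+1}=r+\Sigma u^t-(1-1/\chi)u^{t-1}.
\]
The vectors $d^t=\EE(Y^{t+1}-Y^t)^2$ satisfy $d^1\le4p$ and, by \eqref{hermite}, $d^{t+1}\le V(\chi^2f'(p)d^t)$. So $d^t\le4(1-c)^{t-1}p$ by \eqref{contr}. The vector $\hat x^t=y^t+(1-1/\chi)u^t$ has positive part $u^t$, and
\[
\hat x^t-r-\Sigma\hat x^t_+=y^t-y^{t+1}+(1-1/\chi)(u^t-u^{t-1}).
\]
For each $t\ge2$, the squared norm of this vector is at most $C(1-c)^tn$ w.h.p. The map $x\mapsto r+\Sigma x_+$ is a contraction with ratio $\|\Sigma\|$. Its fixed point $x_\star$ thus satisfies $(1-\|\Sigma\|)^2\|x_\star-\hat x^t\|^2\le C(1-c)^tn$ w.h.p.

Let $n\to\infty$, then $t\to\infty$. The $d_2$ distance between $\mu^{x_\star}$ and the average of the laws of $\chi_i(Y^1_i)_+-(Y^1_i)_-$ tends to zero in probability. Since $\cU=\{(x_\star)_+\}$, both parts of \eqref{law} follow, the second with the help of \eqref{small}. \qed

\appendix
\section{Proof of Proposition~\ref{counter}}

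(a) Choose $\beta\in(0,1)$ and an integer $L$ such that $2\sqrt{\alpha\beta}\,L>L+1$. Let $X_{ij}$ equal $\sqrt{\beta/(1-\beta)}$ with probability $1-\beta$, and $-\sqrt{(1-\beta)/\beta}$ otherwise. This law is centered, has unit variance, and satisfies $\EE(X_{ij})_+^2=\beta$.

By \cite{ES63}, for each $K\ge3$ there is a $K$-regular graph with girth greater than $2L+1$ and at most $K^{C_L}$ vertices. A ball of radius $L$ in this graph induces a tree. Put $u=1$ at its center and $u=0$ outside it. Put $u_j=u_i(\Sigma_{ij})_+/\sqrt{\alpha\beta}$ when $j$ is a child of $i$. Let $N_k$ be the sum of the $u_j^2$ at depth $k$. Given the previous levels, $N_{k+1}$ has mean $(1+O(1/K))N_k$ and variance at most $CN_k^2/K$. So $N_k\to1$ in probability for $k\le L$, and
\[
\frac{u^\T\Sigma u}{\|u\|^2}=\frac{2\sqrt{\alpha\beta}\,(N_1+\dots+N_L)}{N_0+\dots+N_L}\to\frac{2\sqrt{\alpha\beta}\,L}{L+1}>1 .
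\]
Lemma~\ref{dyn} concludes.

(b) Take $r=1$, $v_{1j}=v_{j1}=a/n$ for $j\ge2$, and all other variances zero. The choice $\chi_1=\sqrt n$, $\chi_j=1/\sqrt a$ shows that $\limsup\lambda(V)\le\sqrt a$. The vector $(0,1,\dots,1)$ lies in $\cU$ when $1+\sum_j\Sigma_{1j}\le0$, and the probability of this event has a positive limit.

On the other hand, Theorem~\ref{th-thr} shows that w.h.p.\ $H$ has a maximizer on $\RR_+^n$. This maximizer lies in $\cU$, and its mean abundance is $2\max H/n$ by \eqref{onU}. At the point $u_1=\sqrt{tn/a}$, $u_j=(1+\sqrt t\,X_{1j})_+$, we have $2H(u)/n\to f_1(t)-t/a$ in probability. Since $f_1(0)=f_1'(0)=1$ and $a>1$, this limit exceeds $1$ for small $t>0$. \qed

\end{document}
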